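# Short proofs of the local convergence rates of two cutting procedures for the numerical radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Mitchell determined how fast two cutting procedures refine a polygon around the field of values next to an outermost point, assuming that the supporting line at that point is already a side of the polygon. His theorems concern disks with normalized curvature $\mu$. For Uhlig's cut, the angles and corner moduli converge Q-linearly with rates $\frac12\mu$ and $\frac14\mu^2$. For the exact optimal cut with $0<\mu<1$, the angles converge with rate $(1-\sqrt{1-\mu})/(1+\sqrt{1-\mu})$. We derive each rate in a few lines from an exact identity, with no differentiation. We then show that the same proofs apply to any field of values with an osculating circle of positive radius at the outermost point, provided that the optimal cuts begin close enough to it.

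**Notation:** $\lambda_{\max}(\cdot)$ is the largest eigenvalue of a Hermitian matrix, and $f\sim g$ means $f/g\to1$. A sequence $x_k\to x$ converges *Q-linearly with rate* $q\in(0,1)$ if $|x_{k+1}-x|/|x_k-x|\to q$, and *Q-superlinearly* if this quotient tends to zero.

## 1 Introduction

Solutions of $x_{k+1}=Ax_k$, with $A\in\mathbb C^{n\times n}$, can grow substantially even when they eventually decay. Such growth is limited by the inequality $\|A^k\|_2\le 2r(A)^k$, in which

$$
W(A):=\{x^*Ax: x\in\mathbb C^n,\ \|x\|_2=1\}\qquad\text{and}\qquad r(A):=\max\{|w|:w\in W(A)\}
$$

are the *field of values* and the *numerical radius*. A point of $W(A)$ with modulus $r(A)$ is called *outermost*.

In 1978, Johnson approximated $W(A)$ by polygons of supporting lines, each line costing one Hermitian eigenvalue computation [Joh78]. In 2009, Uhlig turned this into a method for $r(A)$ that repeatedly cuts off the corner farthest from the origin [Uhl09]. In 2020, Mitchell analyzed Uhlig's cut near an outermost point and introduced an alternative, the *optimal cut* [Mit20]. That work later appeared in revised form [Mit23]; our statement numbers and comparisons refer to the January 2020 preprint.

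Mitchell's rate results are Theorems 4.3, 4.4, and 5.4 of [Mit20]. All three assume that $W(A)$ is a disk and that the supporting line at an outermost point is known. Theorem 4.3, on the angles of Uhlig's cut, already has a short proof, which we keep. Theorem 4.4, on the moduli of the corners, is proved by small-angle substitutions and two rounds of L'Hôpital's rule. Theorem 5.4, on the optimal cut, rests on three lemmas, which solve a quadratic equation for a tangent length, insert the root into an arctangent recursion, and establish convergence. A further limit computation then gives the rate.

Here we reprove all three theorems from the definitions. For Uhlig's cut, the half-angle formula gives the quotient of consecutive errors exactly. For the optimal cut, we view the supporting lines as chords of the circle $|w|=r(A)$. Consecutive chords share an endpoint, and this fact alone is the recursion, so no explicit formula for the next angle is needed. Describing tangent chords by the angles of their endpoints is a classical device, used by Jacobi in his treatment of Poncelet's theorem [Jac28].

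Mitchell carries his rates over to general matrices by replacing the boundary with its osculating circle and neglecting higher-order terms. One additional lemma lets our proofs justify this step.

We fix the setting in §2 and prove the three theorems in §3 and §4. General fields of values are treated in §5, which the earlier sections do not use, and we conclude in §6.

## 2 The field of values, its supporting lines, and two cutting procedures

The set $W(A)$ is compact and convex [HJ91, Chapter 1]. Its *support function* is the continuous function

$$
h(\theta):=\max_{w\in W(A)}\operatorname{Re}(e^{-i\theta}w)=\lambda_{\max}\left(\tfrac12(e^{-i\theta}A+e^{i\theta}A^*)\right),
$$

and its supporting line with outer normal $e^{i\theta}$ is $L_\theta:=\{w:\operatorname{Re}(e^{-i\theta}w)=h(\theta)\}$. In [Mit20], this line carries the label $\bar\theta=-\theta$.

Let $A\neq0$ and let $b_\star$ be an outermost point. Dividing $A$ by $b_\star$ rotates and scales the picture without changing any convergence rate, so we assume throughout that

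$$
b_\star=r(A)=1 .
$$

Then $\cos\theta\le h(\theta)\le1$, and $L_0$ is the vertical line through $b_\star$. For $\theta\in(0,\pi)$, the equation of $L_\theta$ shows that:

(A1) $L_\theta$ meets $L_0$ at $c(\theta):=1+i\,\dfrac{h(\theta)-\cos\theta}{\sin\theta}$,

(A2) $L_\theta$ meets the unit circle at $e^{i(\theta\pm\alpha(\theta))}$, where $\alpha(\theta):=\arccos h(\theta)\in[0,\theta]$.

Of the points in (A2), $e^{i(\theta-\alpha(\theta))}$ is the closer to $c(\theta)$, because $\operatorname{Im}(e^{-i\theta}c(\theta))=(h(\theta)\cos\theta-1)/\sin\theta<0$.

As in [Mit20], we start from a polygon with adjacent sides on $L_0$ and $L_{\theta_0}$, where $\theta_0\in(0,\pi)$, and keep cutting the corner $c_k:=c(\theta_k)$ next to $b_\star$. Each cut adds a line $L_{\theta_{k+1}}$, chosen by one of two rules:

(B1) *Uhlig's cut:* $\theta_{k+1}=\operatorname{Arg}c_k$.

(B2) *The optimal cut:* $L_{\theta_{k+1}}$ is the supporting line other than $L_{\theta_k}$ that passes through $d_k:=e^{i(\theta_k-\alpha(\theta_k))}$, the point of $L_{\theta_k}$ on the unit circle closest to $c_k$.

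The corners on the other side of $b_\star$ are handled by conjugating $A$.

**Example 2.1.** Let $W(A)$ be a disk with center $z\ge0$ and radius $\tilde r>0$. This includes all the matrices in [Mit20, Example 4.2]. The *normalized curvature* is $\mu:=\tilde r/r(A)\in(0,1]$. After normalization, the disk has center $1-\mu$ and radius $\mu$, so

$$
h(\theta)=(1-\mu)\cos\theta+\mu. \tag{1}
$$

The line $L_{\theta_k}$ touches the disk at $b_k=1-\mu+\mu e^{i\theta_k}$. Hence our $\theta_k$ is the angle of $b_k$ seen from the center, exactly as in [Mit20].

## 3 Rates of convergence of Uhlig's cut

The following statement contains Theorems 4.3 and 4.4 of [Mit20].

**Theorem 3.1.** *For Example 2.1 with any $\mu\in(0,1]$ and $\theta_0\in(0,\pi)$, Uhlig's cuts produce angles $\theta_k$ converging to zero Q-linearly with rate $\frac12\mu$, and corners whose moduli $|c_k|$ converge to $r(A)$ Q-linearly with rate $\frac14\mu^2$.*

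*Proof.* By (A1) and (1), $c_k=1+i\mu\tan\frac12\theta_k$. Since $\theta_{k+1}=\operatorname{Arg}c_k$,

$$
\tan\theta_{k+1}=\mu\tan\tfrac12\theta_k\qquad\text{and}\qquad \cos\theta_{k+1}=1/|c_k|. \tag{2}
$$

The first equation gives $0<\theta_{k+1}\le\frac12\theta_k$. Thus $\theta_k\to0$ and $|c_k|\to1$, and $\tan x\sim x$ yields $\theta_{k+1}/\theta_k\to\frac12\mu$. By the half-angle formula and the second equation,

$$
|c_{k+1}|^2-1=\mu^2\tan^2\tfrac12\theta_{k+1}=\mu^2\,\frac{1-\cos\theta_{k+1}}{1+\cos\theta_{k+1}}=\mu^2\,\frac{|c_k|-1}{|c_k|+1}.
$$

Factoring the left-hand side, we obtain

$$
\frac{|c_{k+1}|-1}{|c_k|-1}=\frac{\mu^2}{(|c_k|+1)(|c_{k+1}|+1)}\longrightarrow\frac{\mu^2}{4}. \tag{3}
$$

∎

The first equation in (2) is Mitchell's recursion (D1); the simplification lies in (3). This identity also shows that the quotient is below $\frac14\mu^2$ at every step, so

$$
|c_k|-1\le\left(\tfrac14\mu^2\right)^k(|c_0|-1)\qquad\text{for all }k\ge0 .
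$$

The iteration count in [Mit20, (14)] relies on this inequality, which does not follow from the limiting rate alone.

## 4 Rate of convergence of the optimal cut

Next we prove Theorem 5.4 of [Mit20], which is stated there for $\theta_0\in(0,\frac\pi2)$.

**Theorem 4.1.** *For Example 2.1 with any $\mu\in(0,1)$ and $\theta_0\in(0,\pi)$, the optimal cuts are well defined, and their angles $\theta_k$ converge to zero Q-linearly with rate*

$$
\frac{1-\sigma}{1+\sigma}=\frac{2(1-\sqrt{1-\mu})}{\mu}-1,\qquad\text{where }\sigma:=\sqrt{1-\mu}.
$$

*Proof.* Equation (1) reads $1-\cos\alpha(\theta)=\sigma^2(1-\cos\theta)$, that is, $\sin\frac12\alpha(\theta)=\sigma\sin\frac12\theta$. Therefore

$$
0<\alpha(\theta)<\theta\ \text{ on }(0,\theta_0]\qquad\text{and}\qquad \alpha(\theta)/\theta\to\sigma\ \text{ as }\theta\downarrow0. \tag{4}
$$

Given $\theta_k\in(0,\theta_0]$, let $\phi_k:=\theta_k-\alpha(\theta_k)\in(0,\theta_k)$. Since $h(\phi_k)<1$, the point $d_k=e^{i\phi_k}$ lies outside $W(A)$, so at most two supporting lines pass through it. By the intermediate value theorem, $\theta+\alpha(\theta)=\phi_k$ for some $\theta\in(0,\phi_k)$. By (A2), this $L_\theta$ passes through $d_k$, so it is the optimal cut. Hence $0<\theta_{k+1}<\theta_k$ and

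$$
\theta_{k+1}+\alpha(\theta_{k+1})=\theta_k-\alpha(\theta_k). \tag{5}
$$

By (5), the limit $\ell$ of the decreasing sequence $\{\theta_k\}$ satisfies $\alpha(\ell)=0$, so $\ell=0$ by (4). Rearranging (5) and using (4) again gives

$$
\frac{\theta_{k+1}}{\theta_k}=\frac{1-\alpha(\theta_k)/\theta_k}{1+\alpha(\theta_{k+1})/\theta_{k+1}}\longrightarrow\frac{1-\sigma}{1+\sigma}.
$$

The two forms of the rate agree because $\mu=(1-\sigma)(1+\sigma)$. ∎

Written as $\mu/(1+\sigma)^2$, this rate is smaller than $\frac12\mu$ precisely when $\mu<2\sqrt2-2\approx0.8284$. This is the crossover observed graphically in [Mit20, §5.3].

## 5 General fields of values

We now drop the assumption that $W(A)$ is a disk. For $w\in W(A)\setminus\{1\}$, the circle through $w$ that is tangent to $L_0$ at $b_\star=1$ has radius

$$
\varrho(w):=\frac{|w-1|^2}{2(1-\operatorname{Re}w)}\in(0,1].
$$

**Definition 5.1.** The *normalized curvature* at $b_\star$ is the limit $\mu$ of $\varrho(w)$ as $w\to1$ along $\partial W(A)\cap\{\operatorname{Im}w>0\}$, when this limit exists. If $W(A)$ has no points above the real axis, we set $\mu:=0$.

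Thus $\mu$ is the radius of the osculating circle, required on one side only. Near a corner, $\partial W(A)$ consists of two line segments [Kip51]. If $b_\star$ is a corner, these cannot be vertical, since they lie in the unit disk, and so $\mu=0$, in agreement with [Mit20, Definition 4.1].

For $\theta\in(0,\pi)$, define $m(\theta)$ by

$$
h(\theta)=(1-m(\theta))\cos\theta+m(\theta). \tag{6}
$$

Then $0\le m(\theta)\le1$, because $\cos\theta\le h(\theta)\le1$. Equation (6) is (1) with a variable radius, so all we need is the limit of that radius. The next lemma is a form of the classical fact that osculating circles of convex curves can be defined through either points or tangents; see, e.g., [Bus58]. We include a proof.

**Lemma 5.2.** *If the normalized curvature $\mu$ exists, then $m(\theta)\to\mu$ as $\theta\downarrow0$.*

*Proof.* Let $\theta\in(0,\frac\pi2)$ with $m:=m(\theta)>0$, and take $b\in W(A)\cap L_\theta$. Then $\operatorname{Re}(e^{-i\theta}b)>\cos\theta$ and $\operatorname{Re}b\le1$ force $\operatorname{Im}b>0$. Also,

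$$
|b-e^{i\theta}|^2\le2-2h(\theta)\le2-2\cos\theta,
$$

so $b\to1$ as $\theta\downarrow0$. By (6), $|b-1+m|\ge\operatorname{Re}\left(e^{-i\theta}(b-1+m)\right)=m$, and squaring gives $m\le\varrho(b)$. Hence $\limsup m(\theta)\le\mu$, which settles the case $\mu=0$.

If $\mu>0$, then $W(A)$ contains a segment from $1$ into the upper half-plane. So for small $\theta$, it has a rightmost point $w=1-u+iv$ at height $v=\mu\sin\theta$, and this boundary point tends to $1$. From $\varrho(w)=\frac u2+\frac{v^2}{2u}\to\mu$, we get $u\sim\frac12\mu\theta^2$. Thus

$$
m(\theta)=\frac{h(\theta)-\cos\theta}{1-\cos\theta}\ge\frac{v\sin\theta-u\cos\theta}{1-\cos\theta}\longrightarrow 2\mu-\mu=\mu. \qquad ∎
$$

**Theorem 5.3.** *Let $b_\star=r(A)=1$, suppose that the normalized curvature $\mu$ at $b_\star$ exists, and let $\theta_0\in(0,\pi)$.*

1. *If $\mu>0$, then Uhlig's cuts have the rates stated in Theorem 3.1.*
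2. *If $\mu=0$, then Uhlig's cuts either reach $c_k=b_\star$ in finitely many steps, or $\theta_k\to0$ and $|c_k|\to r(A)$ Q-superlinearly.*
3. *If $0<\mu<1$ and $h<1$ on $(0,\theta_0]$, then the optimal cuts are well defined and have the rate stated in Theorem 4.1. The condition on $h$ holds for all sufficiently small $\theta_0$.*

*Proof.* We have $m(\theta)=0$ exactly when $L_\theta$ passes through $b_\star$. In that case so does every $L_{\theta'}$ with $0<\theta'<\theta$, since $e^{i\theta'}$ is a positive combination of $1$ and $e^{i\theta}$, and Lemma 5.2 gives $\mu=0$. Hence $\mu>0$ implies $m>0$ on $(0,\pi)$.

By (A1) and (6), $c_k=1+i\,m(\theta_k)\tan\frac12\theta_k$. Unless some $c_k$ equals $b_\star$, which requires $\mu=0$, the identities (2) and (3) therefore become

$$
\tan\theta_{k+1}=m(\theta_k)\tan\tfrac12\theta_k
\qquad\text{and}\qquad
\frac{|c_{k+1}|-1}{|c_k|-1}=\frac{m(\theta_{k+1})^2}{(|c_k|+1)(|c_{k+1}|+1)}.
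$$

Again $0<\theta_{k+1}\le\frac12\theta_k$, so $\theta_k\to0$ and $|c_k|\to1$. By Lemma 5.2, $m(\theta_k)\to\mu$, which proves the first two claims.

For the third, (6) gives $\sin\frac12\alpha(\theta)=\sqrt{1-m(\theta)}\,\sin\frac12\theta$. The condition $h(\theta)<1$ is equivalent to $m(\theta)<1$, which holds for small $\theta$ by Lemma 5.2. So $0<m<1$ on $(0,\theta_0]$ and $m(\theta)\to\mu$, and (4) follows. The proof of Theorem 4.1 used the disk only to obtain (4), so the rest of it applies unchanged. ∎

*Remark 1.* Only compactness and convexity of $W(A)$ enter the proofs in this section. Suppose $b_\star=1$ merely maximizes the modulus over a neighborhood in $W(A)$, and let $W'$ be the intersection of $W(A)$ with the closed unit disk. The two sets agree near $1$. For small $\theta$, the maximizers of $\operatorname{Re}(e^{-i\theta}w)$ over $W'$ are close to $1$, so they are local, and hence global, maximizers over $W(A)$. Applying Theorem 5.3 to $W'$ thus extends it to such locally outermost points, for sufficiently small $\theta_0$ and with $|b_\star|$ in place of $r(A)$.

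## 6 Conclusion

Mitchell's three rates for disks follow from the half-angle identities (2) and (3) and the shared-endpoint relation (5). Letting the radius in (1) depend on the angle extends these proofs to general fields of values, under the hypotheses of Theorem 5.3. Like the original theorems, our results describe the corners adjacent to a known supporting line at $b_\star$. They do not count cuts made elsewhere on the polygon, and they concern the exact optimal cut rather than the estimate of it used in Mitchell's implementation.
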